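# The Resolution Limit of Determinant Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

How many neighbouring sources can a sensor blur together before determinant maximization stops recovering a latent dynamical system? The criterion was proposed for brain recordings because sensors see only nearby sources, which makes the sensor matrix sparse, and random sparse matrices tend to be sufficiently scattered. We study sparsity that actually comes from distance, and find a resolution limit that no choice of sensor number, positions or gains can overcome.

We give three results. (a) *Exact limit*: for totally positive sensor matrices we find a necessary and sufficient condition for recovery. On a line, for every strictly log-concave sensitivity profile, three sources within one field of view can be resolved and four cannot. (b) *All dimensions*: in each dimension the limit is finite, uniformly over log-concave profiles. (c) *Algorithm*: the limit belongs to the criterion. Given the positions and range of a dense enough array, a polynomial-time method recovers generic systems at any overlap.

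## 1 Introduction

Huang, Sidiropoulos, Papalexakis, Faloutsos, Talukdar and Mitchell [7] model magnetoencephalography (MEG) recordings by

$$\mathbf x(t+1)=\mathbf A\mathbf x(t)+\mathbf B\mathbf u(t),\qquad \mathbf y(t)=\mathbf C\mathbf x(t), \tag{1.1}$$

where $\mathbf A$ is the connectivity of $n$ hidden sources and $\mathbf C$ is a $p\times n$ sensor matrix. Input-output data give a realization $(\hat{\mathbf A},\hat{\mathbf B},\hat{\mathbf C})$ in an unknown basis. They select a basis by maximizing a determinant while keeping the sensor matrix non-negative, and prove that this is correct when $\mathbf C$ is *sufficiently scattered*.

Their case for applying the theorem has two steps. Sensitivity decays with distance, so $\mathbf C$ is sparse. In simulations, tall matrices with independently placed zeros appear to be sufficiently scattered. But zeros caused by distance are far from independent, since nearby sources are missed by nearly the same sensors. We therefore ask when the criterion succeeds for sensors that really are local.

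Showing that sufficient scattering fails would not answer this, because the criterion can succeed without it. We analyze the optimization problem itself. Throughout, the data are noiseless.

## 2 Identifiability

**Notation** The matrix $\mathbf C$ is non-negative, has rank $n\ge2$, and has columns summing to 1. Sensor $i$ *sees* source $j$ if $C_{ij}>0$ and *misses* it otherwise. We set $C_{i0}=C_{i,n+1}=0$. The $\mathbf e_j$ are the standard basis vectors, $\|\cdot\|$ is the Euclidean norm, and $B(c,r)$ is a closed ball.

A change of basis multiplies the objective in [7] by a constant. In the true basis, their problem is

$$\underset{\mathbf M}{\text{maximize}}\ \ |\det\mathbf M|\qquad\text{subject to}\quad \mathbf C\mathbf M\ge0,\quad \mathbf M^T\mathbf 1=\mathbf 1, \tag{2.1}$$

and the reported connectivity is $\mathbf M^{-1}\mathbf A\mathbf M$. We say that (2.1) *identifies* $\mathbf C$ if its optimal solutions are exactly the permutation matrices. It *rejects* $\mathbf C$ if some feasible $\mathbf M$ has $|\det\mathbf M|>1$. After a rejection, even a diagonal $\mathbf A$ with distinct entries is reported as having connections between sources.

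The guarantee in [7] uses the following condition.

**Assumption 1 (sufficiently scattered).** *If $\mathbf C\mathbf x\ge0$ then $\mathbf 1^T\mathbf x\ge\|\mathbf x\|$, with equality only for non-negative multiples of the $\mathbf e_j$.*

### 2.1 An exact condition

We introduce a different condition, which can be checked in one pass over $\mathbf C$.

**Assumption 2 (chained).** *For every source $j$:*

1. *some sensor $i$ sees nothing outside $\{j,j+1\}$ and has $C_{ij}>C_{i,j+1}$;*
2. *some sensor $i$ sees nothing outside $\{j-1,j\}$ and has $C_{ij}>C_{i,j-1}$.*

A non-negative matrix is *totally positive of order two* (TP$_2$) if all its $2\times2$ minors are non-negative [9]. This is the usual structure of blurring along a line.

**Theorem 2.1.** *If $\mathbf C$ satisfies Assumption 2, then (2.1) identifies $\mathbf C$. If $\mathbf C$ is TP$_2$, the converse also holds.*

*Proof.* See Appendix A.

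Assumption 1 originates in [8]. It and its variants underlie the guarantees for volume criteria in [3, 4, 7, 10] and the noise analysis in [1]. The proof in [7] uses Hadamard's inequality. Ours uses total unimodularity, and §4.1 shows that it covers matrices that violate Assumption 1 by nearly the largest possible factor. For the row-stochastic variant of (2.1), Lin et al. [10] treat two-source mixtures of *all* pairs of sources, whereas Assumption 2 needs only consecutive pairs. Necessary and sufficient conditions for a different criterion appear in [2]. We know of no earlier characterization for (2.1) on TP$_2$ matrices.

### 2.2 Local sensors

Place distinct sources at $z_1,\dots,z_n\in\mathbb R^d$. An *array* is any finite set of sensors with positions $s_i\in\mathbb R^d$ and gains $g_i>0$. A *profile* is a non-increasing function $\varphi$ that is positive on $[0,1)$ and zero on $[1,\infty)$. For a range $R>0$, put

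$$F_{ij}=g_i\,\varphi(\|s_i-z_j\|/R),\qquad \mathbf w=\mathbf F^T\mathbf 1,\qquad \mathbf C=\mathbf F\,\mathrm{diag}(\mathbf w)^{-1}. \tag{2.2}$$

Unequal source strengths would cancel in this normalization. We call $\varphi$ (strictly) log-concave if $\log\varphi$ is (strictly) concave on $[0,1)$. Truncated Gaussians and linear decay are strictly log-concave. Truncated exponentials and flat windows are log-concave.

**Theorem 2.2.** *Let $d=1$, let $z_1<\dots<z_n$, and let $\varphi$ be strictly log-concave. There is an array for which (2.1) identifies $\mathbf C$ if and only if*

$$z_{j+3}-z_j>2R\qquad\text{for all }1\le j\le n-3. \tag{2.3}$$

*When (2.3) holds, $2n$ sensors suffice. The necessity of (2.3) holds for every log-concave profile.*

*Proof.* See Appendix B.

For equally spaced sources, the field of view must therefore be narrower than three spacings. This threshold does not depend on the shape of the profile.

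Sources on a sheet or in a volume have no natural order, but a limit still exists.

**Theorem 2.3.** *For every $d$ there is a constant $K_d$ with the following property. Let $\varphi$ be log-concave, and suppose that every point of some ball of radius $6R$ is within $R/K_d$ of a source. Then (2.1) rejects $\mathbf C$ for every array.*

*For an arbitrary profile, the same holds with a constant depending only on $d$ and $\varphi(0)/\varphi(0.9)$.*

*Proof.* See Appendix C.

The sources need not form a lattice, and the gains may vary arbitrarily. Our $K_d$ is very large, so §4.2 gives a small explicit bound in a planar case. The negative results also apply to the penalized formulation in [7], for every penalty weight, because its penalty vanishes on the feasible set of (2.1).

Two familiar necessary conditions do not detect this limit. The $n-1$ zeros per column required by Assumption 1 [8] are easy to obtain in a large array. The purity condition of [10] holds as soon as one nonzero row has fewer than $n-1$ nonzero entries.

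## 3 Proposed Method

Beyond the limit, the data can still determine the system. The method below uses the sensor positions and the range $R$. It does not need the source positions, the gains or the profile.

### 3.1 Searching by windows

We centre a window at each sensor and look for a vector in the column space of $\hat{\mathbf C}$ that vanishes outside it.

**Algorithm 1** Window search

1. For each sensor $a$, compute
$$V_a=\{\mathbf m:(\hat{\mathbf C}\mathbf m)_i=0\text{ whenever }\|s_i-s_a\|\ge R+\varepsilon\}.$$
2. From each nonzero $V_a$, take the vector with $\mathbf 1^T\hat{\mathbf C}\mathbf m=1$. Let the distinct vectors obtained be the columns of $\mathbf M$.
3. Return $(\mathbf M^{-1}\hat{\mathbf A}\mathbf M,\ \mathbf M^{-1}\hat{\mathbf B},\ \hat{\mathbf C}\mathbf M)$.

The cost is $p$ null-space computations, or $O(p^2n^2)$ arithmetic operations.

### 3.2 Guarantee

Call $\mathbf C$ *generic* if each square submatrix is non-singular whenever its determinant expansion has a nonzero term. This holds almost surely when the nonzero entries have a joint density before normalization, as in the simulations of [7]. It also holds for truncated Gaussians at almost all sensor positions (Appendix D).

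**Theorem 3.1.** *Let $\mathbf C$ be generic, with $C_{ij}>0$ exactly when $\|s_i-z_j\|<R$. Let the sources be at least $\delta$ apart, and let $0<\varepsilon\le\min(\delta/10,R/3)$. Suppose that every point within $R$ of a source is at distance less than $\varepsilon$ from a sensor. Then Algorithm 1 returns $(\mathbf A,\mathbf B,\mathbf C)$ up to a permutation of the sources.*

*Proof.* See Appendix D.

Recovering a component from the region where it vanishes is the idea of window factor analysis [11] and of Manne's resolution theorems [12]; see also [6]. Theorem 3.1 adds that no window gives a false source, in any dimension, and that the required sensor density does not grow with $R/\delta$.

## 4 Examples

The following examples are analytic; we report no simulations.

### 4.1 A chain that is far from scattered

For $0<a<1$, take the rows $\mathbf e_j+a\mathbf e_{j+1}$ and $a\mathbf e_j+\mathbf e_{j+1}$ for $1\le j<n$, together with $(1+a)\mathbf e_1$ and $(1+a)\mathbf e_n$. Divide them all by $2(1+a)$. Assumption 2 holds, so (2.1) identifies this matrix.

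For odd $n$, the vector $\mathbf x=(1,-a,1,\dots,-a,1)$ satisfies $\mathbf C\mathbf x\ge0$, and $\|\mathbf x\|/\mathbf 1^T\mathbf x\to\sqrt n$ as $a\to1$. Assumption 1 requires this ratio to be at most 1. No identified matrix allows a ratio above $\sqrt n$: substituting $\mathbf x/\mathbf 1^T\mathbf x$ for column $j$ of the identity shows that $|x_j|\le\mathbf 1^T\mathbf x$.

### 4.2 The square grid

Call an array *uniform* if all $w_j$ are equal. For sources on a grid, an array is uniform if it repeats with the grid and extends a distance $R$ beyond it.

**Proposition 4.1.** *Let the sources be $\{1,\dots,L\}^2$ with $L\ge5$, and let $\varphi$ be convex on $[0,\infty)$. If $R\ge4$, then (2.1) does not identify $\mathbf C$ for any uniform array.*

### 4.3 The size of the error

The range $R$ is where sensitivity becomes exactly zero, so a long faint tail could cause a rejection with only a small error. When a fixed profile is widened, however, the error becomes unbounded.

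**Proposition 4.2.** *Fix $d$ and any profile. There are $\gamma>0$ and $R_0$ such that the following holds for $R\ge R_0$, sources $\{1,\dots,L\}^d$ with $L\ge10R$, and any uniform array. The columns $\mathbf m_j$ of every optimal solution of (2.1) satisfy*

$$\Big(\prod_j\|\mathbf m_j\|\Big)^{1/n}\ge|\det\mathbf M|^{1/n}\ge R^{\gamma}.$$

For the correct solution, both quantities equal 1. The two propositions are proved in Appendix E.

## 5 Conclusions

The identifiability theorem of [7] stands, but spatial locality does not supply its hypothesis. In the idealized model (2.2) we have shown the following:

- *Exact limit*: Assumption 2 characterizes recovery for TP$_2$ matrices. On a line, three sources per field of view can be resolved and four cannot.
- *All dimensions*: one sufficiently dense patch of sources defeats the criterion for every array.
- *Algorithm*: the sensor geometry suffices to recover generic systems at any overlap.

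We have not determined the best constant for $d\ge2$ or the noise sensitivity of Algorithm 1. We make no claim about the particular MEG data in [7].

## A Proof of Theorem 2.1

The first lemma is essentially the dual form of a known necessary condition for Assumption 1 [5]. It shows that the condition is necessary for the criterion itself.

**Lemma A.1.** *Suppose that $\mathbf x$ is not a multiple of $\mathbf e_j$, and that $(\mathbf C\mathbf x)_i\ge0$ for every sensor $i$ that misses $j$. Let $\sigma=\sum_{l\ne j}x_l$. If $\sigma\le0$, then (2.1) does not identify $\mathbf C$. If $\sigma<0$, it rejects $\mathbf C$.*

*In the model (2.2), the same holds with $\mathbf F$ in place of $\mathbf C$ and $\sigma=\sum_{l\ne j}w_lx_l$.*

*Proof.* We may set $x_j=0$. For small $\theta>0$, the vector $\mathbf m=(\mathbf e_j+\theta\mathbf x)/(1+\theta\sigma)$ satisfies $\mathbf C\mathbf m\ge0$ and $\mathbf 1^T\mathbf m=1$. Substitute it for column $j$ of the identity. The result is feasible, is not a permutation, and has determinant $1/(1+\theta\sigma)$. For the last statement, apply this to $\mathrm{diag}(\mathbf w)\mathbf x$. **QED**

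*Proof of Theorem 2.1.* **Sufficiency.** Let $\mathbf C\mathbf x\ge0$. Put $x_0=x_{n+1}=0$ and $y_j=x_j+x_{j+1}$ for $0\le j\le n$.

For $1\le j<n$, Assumption 2 gives two rows supported in $\{j,j+1\}$ that favour opposite sources. They are linearly independent, and $\mathbf e_j+\mathbf e_{j+1}$ is a strictly positive combination of them. The assumption also gives a row seeing only source 1 and a row seeing only source $n$. Hence, for $0\le j\le n$,

$$y_j\ge0,\quad\text{with equality only if }x_j=x_{j+1}=0. \tag{A.1}$$

In particular, Assumption 2 by itself forces $\mathbf C$ to have rank $n$.

Now let $\mathbf 1^T\mathbf x=1$. The $y_j$ with even index sum to 1, and so do those with odd index. For $0\le a<b\le n$ with $b-a$ odd, define

$$\mathbf v_{ab}=\mathbf e_{a+1}-\mathbf e_{a+2}+\dots+\mathbf e_b .$$

The linear map $\mathbf x\mapsto\mathbf y$ is injective and sends $\mathbf v_{ab}$ to the indicator of $\{a,b\}$. Comparing images gives

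$$\mathbf x=\sum_{a<b,\ b-a\text{ odd}}y_ay_b\,\mathbf v_{ab}, \tag{A.2}$$

which is a convex combination.

Any square matrix whose columns are vectors $\mathbf v_{ab}$ becomes, after sign changes of rows and columns, a 0/1 matrix with consecutive ones in each column. Such matrices are totally unimodular [14, §19.3], so the determinant is $0$ or $\pm1$. Expand each column of a feasible $\mathbf M$ by (A.2). By multilinearity, $\det\mathbf M$ is a convex combination of these determinants, so $|\det\mathbf M|\le1$.

Suppose equality holds. Then every matrix with positive weight in the expansion is non-singular. By (A.1), $x_l\ne0$ implies that $\mathbf e_l=\mathbf v_{l-1,l}$ has positive weight in (A.2). Thus every choice of one nonzero position from each column of $\mathbf M$ yields $n$ distinct positions. If some column had two nonzero positions, switching between them would create a repetition. So each column has exactly one, and $\mathbf M$ is a permutation.

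**Necessity.** Let $\mathbf C$ be TP$_2$ and identified.

Each row is supported on an interval. Indeed, suppose that row $i$ sees $a$ and $c$ but misses $b$, where $a<b<c$. Some row $i'$ sees $b$. These two rows have a negative minor on columns $b,c$ if $i'>i$, and on columns $a,b$ if $i'<i$.

Lemma A.1, with source 2 and $\mathbf x=-\mathbf e_1$, shows that some sensor sees 1 and misses 2. This sensor sees only source 1. Symmetrically, some sensor sees only source $n$.

Fix $1\le j<n$. There are rows $i,i'$ with

$$C_{i,j-1}=0,\quad C_{ij}>C_{i,j+1},\qquad C_{i',j+2}=0,\quad C_{i',j+1}>C_{i'j}.$$

For $j=1$, take $i$ to be the sensor that sees only source 1. For $j>1$, apply Lemma A.1 with source $j-1$ and $\mathbf x=\mathbf e_{j+1}-\mathbf e_j$. The row $i'$ is obtained symmetrically.

The two strict inequalities and TP$_2$ force $i<i'$. Therefore

$$0=C_{i,j+1}C_{i',j+2}\ge C_{i,j+2}C_{i',j+1},\qquad 0=C_{i,j-1}C_{i'j}\ge C_{ij}C_{i',j-1}.$$

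So both rows miss $j-1$ and $j+2$. Their supports are intervals, and hence lie in $\{j,j+1\}$. Together with the two end sensors, these rows give Assumption 2. **QED**

## B Proof of Theorem 2.2

**Necessity.** The function $f(s)=\varphi(|s|/R)$ is log-concave on $\mathbb R$. For $s\le s'$ and $z<z'$, the numbers $s-z$ and $s'-z'$ lie between $s-z'$ and $s'-z$, and the two pairs have the same sum. Hence

$$f(s-z)f(s'-z')\ge f(s-z')f(s'-z).$$

So $\mathbf C$ is TP$_2$ once the sensors are ordered by position.

Suppose that $\mathbf C$ is identified, and let $2\le j\le n-2$. Theorem 2.1 gives two independent rows supported in $\{j,j+1\}$. Both sensors lie in $[z_{j-1}+R,\ z_{j+2}-R]$. Their positions differ, because sensors at the same position have proportional rows. Thus $z_{j+2}-z_{j-1}>2R$.

**Sufficiency.** Put $z_0=-\infty$ and $z_{n+1}=\infty$. For each $1\le j<n$, we choose two sensors whose rows are independent and supported in $\{j,j+1\}$.

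- If $z_{j+1}-z_j<2R$, then (2.3) shows that the open intervals $(z_{j-1}+R,\ z_{j+2}-R)$ and $(z_{j+1}-R,\ z_j+R)$ intersect. A sensor in the intersection sees exactly $j$ and $j+1$. By strict log-concavity, $f(s-z_{j+1})/f(s-z_j)$ is strictly increasing there, so any two distinct positions work.
- Otherwise, a sensor just left of $z_j+R$ sees only $j$, and one just right of $z_{j+1}-R$ sees only $j+1$.

Add a sensor just right of $z_1-R$ and one just left of $z_n+R$. They see only source 1 and only source $n$, respectively.

Set $w_1=1$. Recursively choose $w_{j+1}>0$ and a common gain for the $j$th pair so that its two rows sum to $(w_j\mathbf e_j+w_{j+1}\mathbf e_{j+1})/2$. Scale the end rows to $w_1\mathbf e_1/2$ and $w_n\mathbf e_n/2$. The column sums of $\mathbf F$ are then $\mathbf w$.

In $\mathbf C$, the $j$th pair consists of independent rows summing to $(\mathbf e_j+\mathbf e_{j+1})/2$, so they favour opposite sources. Assumption 2 holds, and Theorem 2.1 applies. **QED**

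## C Proof of Theorem 2.3

The next lemma changes many columns at once. Giving opposite signs to nearby points, so that few pairs are split by any ball, is a standard device in discrepancy theory [13]. Write $w(W)=\sum_{l\in W}w_l$.

**Lemma C.1.** *Let $q$ be a power of two, and let $S$ be a set of sources partitioned into groups of size $q$. Suppose that each $b\in S$ has a partner $a(b)\notin S$, and each group $G$ has a non-empty set of sources $W_G$ disjoint from $S$. Suppose that, for some $\Gamma>0$ and all $G$ and $i$,*

$$\sum_{b\in G}|F_{ib}-F_{i,a(b)}|\le\Gamma\sum_{l\in W_G}F_{il}. \tag{C.1}$$

*Then (2.1) has a feasible point with*

$$|\det\mathbf M|\ge\prod_G\prod_{b\in G}\frac{\sqrt q\;w_b}{2\Gamma\,w(W_G)}.$$

*Proof.* Let $\mathbf H$ be a $q\times q$ Hadamard matrix, so its entries are $\pm1$ and $|\det\mathbf H|=q^{q/2}$. Form $\mathbf X$ from the identity by replacing column $b'\in G$ with

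$$\mathbf x_{b'}=\sum_{b\in G}H_{bb'}(\mathbf e_b-\mathbf e_{a(b)})+\Gamma\sum_{l\in W_G}\mathbf e_l .$$

The rows indexed by $S$ contain one copy of $\mathbf H$ for each group and are otherwise zero. Hence $|\det\mathbf X|=q^{|S|/2}$.

By (C.1), $\mathbf F\mathbf X\ge0$ and $\mathbf w^T\mathbf x_{b'}=\mathbf 1^T\mathbf F\mathbf x_{b'}\le2\Gamma w(W_G)$. These sums are positive because $\mathbf F$ has rank $n$. Take $\mathbf M=\mathrm{diag}(\mathbf w)\,\mathbf X\,\mathrm{diag}(\mathbf X^T\mathbf w)^{-1}$. **QED**

*Proof of Theorem 2.3.* Rescale and translate so that $R=1$ and every point of $B(0,6)$ is within $h$ of a source. The value of $h\le1/400$ is fixed in Step 3. Suppose that (2.1) does not reject $\mathbf C$.

Fix a finite set $\mathcal N\subset B(0,4.9)$ that has a point within $0.04$ of every point of that ball. Its size $N$ depends only on $d$. Let $k$ maximize $w_k$ among the sources in $B(0,5)$.

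**Step 1: sensors that separate $k$ from an outer neighbour.** Write $z_k=\|z_k\|u$ with $\|u\|=1$. Choose a source $j$ within $h$ of $z_k+20hu$, and put $v=z_j-z_k$. Then $19h\le\|v\|\le21h$.

Let a sensor at $s=z_k+r$ see $k$ and miss $j$. Then $\|r\|<1\le\|r-v\|$, so $\|r\|>0.9$ and $2r^Tv<\|v\|^2$. Since $r^Tv\ge20h\,r^Tu-h$, we obtain $r^Tu<0.1$. Therefore

$$\|s\|^2\le25+1+1<5.2^2 .$$

Thus $s$ is within $0.54$ of $B(0,4.66)$, and hence within $0.58$ of some $c\in\mathcal N$ with $\|c\|\le4.7$. Every source in $D_c=B(c,0.05)$ is within $0.7$ of $s$. The sensor therefore sees each of these sources at least $\beta=\varphi(0.7)/\varphi(0.9)\ge1$ times as strongly as it sees $k$, as measured by $\mathbf F$.

**Step 2: controlling the gains and the profile.** We claim that some $c\in\mathcal N$ with $\|c\|\le4.7$ satisfies

$$w_l\ge\beta w_k/N\qquad\text{for every source }l\text{ in }D_c. \tag{C.2}$$

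Otherwise, choose a violating source $l_c$ for each such $c$, and put $\mathbf x=-\mathbf e_k+\beta^{-1}\sum_c\mathbf e_{l_c}$. By Step 1, $(\mathbf F\mathbf x)_i\ge0$ for every sensor that misses $j$. Also $\sum_{l\ne j}w_lx_l\le\mathbf w^T\mathbf x<0$. Lemma A.1 then gives a rejection, a contradiction.

Fix $c$ as in (C.2). The ball $D_c$ contains a source and lies in $B(0,5)$, so the choice of $k$ gives $\beta\le N$. If $\varphi$ is log-concave, then

$$\varphi(0)/\varphi(0.9)\le\beta^{0.9/0.2}\le N^5 .$$

Put $\kappa=N^5$ in that case, and $\kappa=\varphi(0)/\varphi(0.9)$ otherwise.

**Step 3: choosing pairs.** Let $q$ be the least power of two with $\sqrt q>4\kappa N^2$. Set $\eta=0.04/(q+N)$ and $h=\eta^2/25$. These numbers depend only on $d$ and $\kappa$.

Form $W$ by choosing one source within $h$ of each point of $\mathcal N$. These sources lie in $B(0,5)$, so $w(W)\le Nw_k$.

Fix a unit vector $e$, and put $y_\nu=c+\nu\eta e$ for $1\le\nu\le q+N$. Choose a source $a_\nu$ within $h$ of $y_\nu$ and a source $b_\nu$ within $h$ of $y_\nu+3he$. Both are within $4h$ of $y_\nu$. All these sources are distinct and lie in $D_c$. Keep $q$ pairs with $b_\nu\notin W$. Their $b_\nu$ form a single group, with partners $a_\nu$.

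**Step 4: verifying (C.1).** Consider a sensor at $s$ with gain $g$. We may assume that it sees a point of $D_c$, so $\|s-c\|<1.05$. Moving from $c$ towards $s$ by at most $0.2$ gives a point of $B(0,4.9)$ within $0.85$ of $s$. Hence some source in $W$ is within $0.9$ of $s$, and the sum on the right of (C.1) is at least $g\varphi(0.9)$.

Put $\rho_\nu=\|s-y_\nu\|$. The distances from $s$ to both members of pair $\nu$ lie in $I_\nu=[\rho_\nu-4h,\ \rho_\nu+4h]$. The pair contributes to the left of (C.1) only if $\rho_\nu<1+4h$.

For some $\tau$ we have $\rho_\nu^2=(\nu\eta-\tau)^2+\text{const}$. If $\nu\ne\nu'$ both contribute and $\nu\eta,\nu'\eta$ lie on the same side of $\tau$, then

$$|\rho_\nu-\rho_{\nu'}|\ge\frac{\eta^2}{\rho_\nu+\rho_{\nu'}}\ge\frac{\eta^2}{3}>8h .$$

So the contributing intervals on each side are disjoint. Since $\varphi$ is monotone, each side contributes at most $g\varphi(0)$. This proves (C.1) with $\Gamma=2\kappa$.

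Lemma C.1 and (C.2) now give a feasible point with

$$|\det\mathbf M|\ge\Big(\frac{\sqrt q}{4\kappa N^2}\Big)^q>1,$$

a contradiction. The theorem holds with constant $1/h$. **QED**

## D Proof of Theorem 3.1

The space $\hat{\mathbf C}V_a$ does not depend on the basis, so we may take $\hat{\mathbf C}=\mathbf C$. Fix a sensor $a$, and call sensor $i$ *far* if $\|s_i-s_a\|\ge R+\varepsilon$. At most one source is at distance less than $\delta/2$ from $s_a$. Call it $j$ if it exists.

For every other source $l$, let $u_l$ be the unit vector pointing from $s_a$ to $z_l$. Choose a sensor at distance less than $\varepsilon$ from each of the points

$$z_l+(R-\varepsilon)u_l,\qquad z_l+(R-3\varepsilon)u_l .$$

Both sensors see $l$. Both are far, because $\delta/2+R-4\varepsilon\ge R+\varepsilon$.

All the chosen sensors are distinct. The two points of one source are $2\varepsilon$ apart. For different sources, $(z_l-z_{l'})^T(u_l-u_{l'})\ge0$, so their first points are at least $\delta$ apart. Any two points of different sources are therefore at least $\delta-4\varepsilon\ge2\varepsilon$ apart.

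Suppose that $j$ does not exist, or that some far sensor sees it. Then all $n$ sources can be matched to distinct far sensors that see them, since every source other than $j$ has a spare. Genericity gives $V_a=\{0\}$. In the remaining case, column $j$ vanishes on the far rows and the other columns are independent there, so $V_a=\mathrm{span}(\mathbf e_j)$.

Finally, each source $j$ has a sensor $a$ at distance less than $\varepsilon$, and no sensor far from $a$ sees $j$. The algorithm therefore collects exactly $\mathbf e_1,\dots,\mathbf e_n$. **QED**

To see that truncated Gaussians are generic, fix a zero pattern and a square submatrix. Up to positive row and column factors, its determinant is

$$\sum_\pi\mathrm{sgn}(\pi)\exp\Big(\alpha\sum_i s_i^Tz_{\pi(i)}\Big),$$

where $\alpha>0$ and $\pi$ ranges over the matchings allowed by the pattern. The exponents are distinct linear forms in the sensor positions. A non-empty sum is thus a nonzero analytic function, which vanishes only on a null set. There are finitely many patterns and submatrices, so the claim follows.

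## E Proofs for Section 4

*Proof of Proposition 4.1.* Translate the grid so that it contains $\{-2,\dots,2\}^2$. We apply Lemma A.1 with $j=(-1,0)$ and

$$\mathbf x=-\mathbf e_{(0,0)}+\tfrac12\mathbf e_{(2,0)}+\tfrac14\mathbf e_{(0,2)}+\tfrac14\mathbf e_{(0,-2)} .$$

Uniformity gives $\sigma=0$. It remains to check $(\mathbf F\mathbf x)_i\ge0$ for a sensor at $(a,b)$ that sees the origin and misses $j$. By symmetry, let $b\ge0$. With $r^2=a^2+b^2$, we have $0<R^2-r^2\le2a+1$. For $0\le r'\le r$, convexity and $\varphi(1)=0$ give

$$\frac{\varphi(r'/R)}{\varphi(r/R)}\ge\frac{R-r'}{R-r}\ge1+\frac{r^2-r'^2}{R^2-r^2}\ge1+\frac{r^2-r'^2}{2a+1}.$$

The difference $r^2-r'^2$ equals $4a-4$ for the source $(2,0)$, and $4b-4$ for $(0,2)$. Also $b^2\ge16-(a+1)^2$. There are three cases.

- If $a\ge5/2$, the ratio for $(2,0)$ is at least 2.
- If $a\le1$, then $b\ge\sqrt{12}$, and the ratio for $(0,2)$ exceeds 4.
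- If $1\le a\le5/2$, then $b>1.9$. The two ratios, weighted by $\frac12$ and $\frac14$, sum to at least $\frac34+\frac{2a+b-3}{2a+1}$. This is at least 1 because $6a+4b\ge13$.

In each case $(\mathbf F\mathbf x)_i\ge0$. **QED**

*Proof of Proposition 4.2.* Let $R$ be large, and let $q$ be a power of two with $R/4<q\le R/2$. Consider the sources at distance at least $3R$ from the boundary of $[1,L]^d$. Along the first coordinate, divide them into runs of $2q$ consecutive sources starting at an odd coordinate, and discard the remainders.

In each run, the $q$ sources with even first coordinate form a group, and each is partnered with its predecessor. Since $L\ge10R$, the groups contain at least $\gamma' n$ sources, where $\gamma'>0$ depends only on $d$.

A sensor that sees a run lies within $2R$ of its first source. Cover that ball by $N'$ balls of radius $R/4$ with centres in it, where $N'$ depends only on $d$. Form $W_G$ by choosing, within $R/4$ of each centre, a source with odd first coordinate. Every sensor that sees the run is then within $R/2$ of a source in $W_G$.

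Each row of $\mathbf F$ is unimodal along the run, so its total variation there is at most $2g_i\varphi(0)$. Thus (C.1) holds with $\Gamma=2\varphi(0)/\varphi(1/2)$. By uniformity, each factor in Lemma C.1 is at least $\sqrt R/(4\Gamma N')$, which exceeds $R^{1/4}$ for large $R$. This gives the determinant bound with $\gamma=\gamma'/4$. The other inequality is Hadamard's. **QED**
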